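# Distributed Mean Estimation for Every Input Set and Norm: The Asymptotic Communication Cost up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ clients holds a vector from a compact set $K\subset\mathbb R^d$, and a server estimates their mean from an expected total of $c$ bits. Error is measured in an arbitrary norm, with dual unit ball $L$. We define a joint Gaussian width $W(K,L)$ and prove that the minimax mean squared error (MSE) of interactive public-coin protocols is $\Theta(W(K,L)^2/c)$ whenever $Cd^7\le c\le n/C$. All constants are universal, and two rounds suffice. The width is symmetric in its arguments, so in this range the cost is self-dual for symmetric convex bodies. In the same range, protocols without interaction are optimal up to constants for norms of bounded cotype 2 constant. They lose a factor $\Theta(\log d)$ for distribution functions, and they can lose a factor $\Omega(d^{1/4})$.

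## 1. Introduction

### 1.1 Background

Averaging vectors stored on many machines is a basic step in federated learning, and the bits that the machines upload often dominate its cost. Suresh, Yu, Kumar and McMahan studied this problem without statistical assumptions (*Distributed mean estimation with limited communication*, ICML 2017; US Patent 11,196,800). For inputs in the Euclidean ball, Euclidean error, and $c$ below a small multiple of $nd$, they showed that the minimax MSE is $\Theta(\min(1,d/c))$. Once $c\ge d$, the product of communication and MSE is therefore of the order of the dimension.

Many averaging tasks have a different geometry. Inputs may be sparse vectors, low-rank matrices or step functions. Error may be measured in total variation, operator norm or Kolmogorov distance. We determine what replaces $d$ for every input set and every norm, provided that the budget exceeds a fixed polynomial in $d$ and there are enough clients.

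Earlier tight bounds treat particular families and losses. For Gaussian means under Euclidean loss, see Zhang, Duchi, Jordan and Wainwright (NIPS 2013), Braverman, Garg, Ma, Nguyen and Woodruff (STOC 2016), and Barnes, Han and Özgür (JMLR 2020). For $\ell_q$ losses, see Acharya, Canonne, Sun and Tyagi (arXiv:2010.06562) and Chen and Özgür (arXiv:2402.01895). The protocol closest to ours is that of Chen, Kairouz and Özgür (arXiv:2110.03189), who estimate a discrete distribution coarsely and then adapt a second round to it.

General geometries have been studied in other models. These include statistical queries (Li, Nikolov, Razenshteyn and Waingarten, arXiv:1902.02459), local privacy (Edmonds, Nikolov and Ullman, STOC 2020), and two-party estimation (Gopalan, Meka, Raghavendra, Singhal and Wigderson, arXiv:2511.21015).

Interaction is known to help in learning (Dagan and Feldman, arXiv:1911.04014). It also helps polynomially when the mean is promised to be block-sparse (Acharya, Canonne, Sun and Tyagi, arXiv:2203.06870). Our separations constrain only the individual inputs and make no further promise about their mean.

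### 1.2 Model

Let $K\subset\mathbb R^d$ be compact with at least two points. Let $\|z\|=\max_{y\in L}\langle y,z\rangle$, where $L$ is an origin-symmetric convex body. Client $i$ holds $X_i\in K$, and the target is $\bar X=\frac1n\sum_iX_i$.

Clients write on a public blackboard. The board and the public randomness determine whether to stop, or else who writes the next bit. That bit may also depend on the writer's input and private randomness. The server computes $\hat X$ from the final transcript and the public randomness.

The *cost* of a protocol is its largest expected transcript length over inputs in $K^n$. Define
$$\mathcal E(c)=\inf_{\text{cost}\le c}\ \sup_{X^n\in K^n}\mathbb E\|\hat X-\bar X\|^2 .$$
A protocol is *independent* if each client sends one message without reading the board. Given the public randomness, each client's possible messages are prefix-free, and a client may be assigned the empty message. Restricting the infimum to these protocols defines $\mathcal E_{\rm ind}(c)\ge\mathcal E(c)$.

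We write $|\cdot|$ for the Euclidean norm, $\mathbb B_p$ for the $\ell_p$ unit ball, and $G$ for a standard Gaussian vector in $\mathbb R^d$. For a matrix with singular values $s_j$, let $\|M\|_{S_r}=(\sum_js_j^r)^{1/r}$. Set
$$w(K)=\mathbb E\max_{x\in K}\langle x,G\rangle,\qquad \ell(\Sigma)=\mathbb E\|\Sigma^{1/2}G\|.$$
The letters $C$ and $t$ denote large and small positive universal constants, which may change between occurrences. Logarithms are natural unless a base is shown.

### 1.3 Results and Discussion

Let
$$\mathcal A(K)=\{\mathbb E[XG^{\top}]:\ X\in K\text{ almost surely, coupled arbitrarily with }G\}.$$
The *joint Gaussian width* is
$$W=W(K,L)=\max_{A\in\mathcal A(K),\ B\in\mathcal A(L)}\|B^{\top}A\|_{S_{2/3}}.\tag{1}$$
We also use $\sigma=\sup_\nu\ell(\operatorname{Cov}\nu)$, where $\nu$ ranges over distributions on $K$. The mean of $n$ independent samples has sampling error $O(\sigma/\sqrt n)$ by Lemma 5.

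#### 1.3.1 Algorithms

**Stochastic chained quantization.** For each quadratic loss $|Mz|^2$, we build an unbiased variable length quantizer with $O(1)$ expected bits and loss $O(w(MK)^2)$.

**Weighted quantization.** A general norm need not be close to any quadratic loss. We therefore give different quantizers to different clients and combine their outputs with matrix weights. The optimality condition for the best mixture produces matrices $A$ and $B$ that bound its error by (1). A first round learns which mixture to use.

#### 1.3.2 Minimax MSE

**Theorem 1.** *For every $K$ and $L$, if $Cd^7\le c\le t\,nW^2/\sigma^2$, then*
$$\mathcal E(c)=\Theta\!\left(\frac{W(K,L)^2}{c}\right),$$
*with universal constants. An unbiased two-round protocol attains the upper bound. Moreover $\sigma\le CW$, so the range includes $Cd^7\le c\le n/C$.*

The upper restriction on $c$ says that communication error dominates sampling error. For the Euclidean ball and norm, it is the condition $c\le tnd$ of Suresh et al.

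Transposing the matrix in (1) gives a duality theorem.

**Corollary 1.** *Let $K$ and $L$ be origin-symmetric convex bodies, and let $Cd^7\le c\le n/C$. Exchanging $K$ and $L$ changes $\mathcal E(c)$ by at most a universal factor.*

The next theorem concerns independent protocols, the class considered by Suresh et al.

**Theorem 2.**

*(a) Suppose the norm has cotype 2 constant $\beta$, meaning that $\sum_j\|z_j\|^2\le\beta^2\,\mathbb E\|\sum_j\pm z_j\|^2$ for all vectors $z_j$ and independent random signs. If $c\ge Cd^7$, then $\mathcal E_{\rm ind}(c)\le C\beta^2W^2/c$.*

*(b) For the Euclidean norm, both $\mathcal E(c)$ and $\mathcal E_{\rm ind}(c)$ are $\Theta(w(K)^2/c)$ whenever $3d\le c\le t\,n\,w(K)^2/\sigma^2$.*

*(c) Let $d\ge2$, let $K$ consist of the vectors $(\mathbf 1\{u\le j\})_{j\le d}$ for $1\le u\le d$, and use the $\ell_\infty$ norm. If $Cd^7\le c\le n/C$, then $\mathcal E(c)=\Theta(1/c)$ and $\mathcal E_{\rm ind}(c)=\Theta((\log d)/c)$.*

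*(d) For each integer $h\ge1$, there is a pair $(K,L)$ in dimension $d\le Ch^4$ with $\mathcal E(c)=\Theta(1/c)$ and $\mathcal E_{\rm ind}(c)=\Theta(h/c)$ whenever $Cd^7\le c\le n/C$.*

Part (a) covers $\ell_q$ for $1\le q\le2$ and the trace norm, with $\beta=O(1)$. Part (b) recovers the rate of Suresh et al.

Some restriction on $c$ is needed at each end of Theorem 1. The formula fails for the Euclidean ball when $c\ll d$, and for $K=\{0,1\}$ when $c\ge n$. We do not claim that the exponents $7$ and $1/4$ are optimal, or that the protocols are computationally efficient.

Section 2 collects properties of $W$. Sections 3 and 4 construct and combine the quantizers, and Section 5 derives the upper bounds. Section 6 proves the lower bound, and Section 7 gives applications. Section 8 proves Lemma 7.

## 2. The Joint Gaussian Width

We use five standard facts.

**(F1)** A centered Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^2\le3(\mathbb E\|Z\|)^2$, and both moments increase with its covariance. Anderson's inequality states that $\Pr(\|Z+z\|\le r)\le\Pr(\|Z\|\le r)$.

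**(F2)** Every event $\Omega$ satisfies $|\mathbb E[G\mid\Omega]|^2\le2\log(1/\Pr\Omega)$, in any dimension.

**(F3)** The function $\|\cdot\|_{S_{2/3}}^{2/3}$ is subadditive, and $\|MM'\|_{S_{2/3}}\le\|M\|_{S_1}\|M'\|_{S_2}$.

**(F4)** For independent vectors $Z_j$, independent copies $Z_j'$, and independent standard normal $g_j$,
$$\mathbb E\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|^2\le\frac\pi2\,\mathbb E\Big\|\sum_jg_j(Z_j-Z_j')\Big\|^2\le2\pi\,\mathbb E\Big\|\sum_jg_jZ_j\Big\|^2.$$

**(F5)** Let $S$ be a sum of independent $d\times d$ matrices lying between $0$ and $RI$. Then $\mathbb E\|S\|_{\rm op}\le2\|\mathbb ES\|_{\rm op}+R\log d$. If $\mathbb ES=mI$, then $\Pr(S\not\succeq mI/2)\le de^{-m/(8R)}$. See Tropp, *An Introduction to Matrix Concentration Inequalities*, 2015, Theorem 5.1.1.

**Lemma 1.**

*(a) The set $\mathcal A(K)$ is compact and convex, with support function $\max_{A\in\mathcal A(K)}\operatorname{tr}(MA)=w(MK)$.*

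*(b) Every $d\times d$ matrix $D$ satisfies $\mathbb E\|DG\|=\max_{B\in\mathcal A(L)}\|B^\top D\|_{S_1}$.*

*(c) The width $W$ is monotone in $K$ and $L$. It is invariant under translation of $K$, and under $(K,L)\mapsto(UK,U^{-\top}L)$ for invertible $U$.*

*(d) All $x,x'\in K$ satisfy $\|x-x'\|\le\pi W$.*

**Proof.** The couplings form a convex, weakly compact set, on which $\mathbb E[XG^\top]$ is linear and continuous. Also $\operatorname{tr}(M\,\mathbb E[XG^\top])=\mathbb E\langle MX,G\rangle$, which is maximized by choosing the best $X$ for each $G$. This proves (a).

It follows that $\mathbb E\|DG\|=w(D^\top L)=\max_B\operatorname{tr}(D^\top B)$. Since $\mathcal A(L)$ is invariant under right multiplication by orthogonal matrices, this gives (b). Part (c) follows from the definition.

For (d), fix $y\in L$. Use the sign of the first coordinate of $G$ to select $x$ or $x'$, and likewise $y$ or $-y$. The resulting matrices satisfy $B^\top A=\pi^{-1}\langle y,x-x'\rangle e_1e_1^\top$. **End proof.**

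For a symmetric convex body, part (a) identifies $\mathcal A(K)$ with the trace-dual unit ball of the $\ell$-norm from Banach space theory.

## 3. Stochastic Chained Quantization

### 3.1 Rounding to a Finite Set

For upper bounds we may enlarge the input set. The body $K'=\operatorname{conv}(K-K)+\epsilon\mathbb B_2$ contains a translate of $K$. Lemma 1(a) gives $\mathcal A(K')=2\mathcal A(K)+\epsilon\mathcal A(\mathbb B_2)$, so for small $\epsilon$ both $W$ and $w$ grow by a factor of at most three.

By John's theorem and Lemma 1(c), we may therefore assume in Sections 3–5 that $K$ is symmetric and convex, with
$$\mathbb B_2\subset K\subset\sqrt d\,\mathbb B_2.$$
In particular,
$$w(MK)\ge\mathbb E|M^\top G|\ge\|M\|_{S_2}/\sqrt3.\tag{2}$$

Take a $1/2$-net $\mathcal N\ni0$ of $K$, in the norm with unit ball $K$, having at most $5^d$ points. Put $T=2\mathcal N$. Iterating $K\subset\mathcal N+K/2$ gives $K\subset\operatorname{conv}T$.

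A client can thus *round* its input to a random point of $T$ with the same mean, as in Gandikota, Kane, Maity and Mazumdar (AISTATS 2021). Naming that point takes $3d$ bits.

### 3.2 Variable Length Coding

The next quantizer sends one random term of a telescoping sum, a device used by Rhee and Glynn (Operations Research, 2015).

**Lemma 2.** *For each matrix $M\ne0$, there is a randomized prefix code for $x\in T$ with expected length at most $3$, whose decoded value $Y_M$ satisfies*
$$\mathbb EY_M=x,\qquad\mathbb E|MY_M|^2\le Cw(MK)^2,\qquad\mathbb E|Y_M|^2\le Cd^2,\qquad|Y_M|^2\le Cd^3 .$$

**Proof.** The majorizing measure theorem provides sets $T_k\subset T$ of size at most $2^{2^k}$ such that
$$\sum_{k\ge1}2^{k/2}\min_{z\in T_k}|M(x-z)|\le Cw(MT)\quad\text{for all }x\in T.$$
See Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2014, Theorem 2.4.1.

Choose $k_0$ with $3d\le2^{k_0}<6d$, and take $T_{k_0}=T$. Put $x_0=0$ and $x_{k_0}=x$. For $0<k<k_0$, let $x_k\in T_k$ attain the minimum above. Set $\Delta_k=x_k-x_{k-1}$, so that $|\Delta_k|\le4\sqrt d$.

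Since $0\in T\subset2K$, we have $|Mx|\le\sqrt{2\pi}\,w(MT)$ and $w(MT)\le2w(MK)$. Hence
$$\sum_{k=1}^{k_0}2^{k/2}|M\Delta_k|\le\gamma:=Cw(MK).$$
Define
$$p_k=\frac{2^{-k/2}}{10}\left(\frac{|M\Delta_k|}{\gamma}+\frac1{\sqrt d}\right).$$
These numbers sum to less than one. With probability $p_k$, send $(k,x_{k-1},x_k)$, which determines $p_k$ and is decoded as $\Delta_k/p_k$. With the remaining probability, send one flag bit, decoded as zero. The decoded value has mean $\sum_k\Delta_k=x$.

With $k$ written in unary, a message at level $k$ takes at most $1+k+2^{k-1}+2^k\le1+2^{k+1}$ bits. Because $\sum_{k\le k_0}2^{k/2}\le9\sqrt d$, we have $\sum_k2^kp_k\le1$. The expected length is therefore at most $3$.

The first term in $p_k$ gives
$$\mathbb E|MY_M|^2=\sum_k|M\Delta_k|^2/p_k\le10\gamma^2.$$
The second gives $1/p_k\le10\sqrt d\,2^{k/2}$, which implies the last two bounds. **End proof.**

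Let $\mathcal Q$ be a $1/d$-net of the operator-norm unit sphere, with at most $(3d)^{d^2}$ elements. For $Q\in\mathcal Q$ and a distribution $\nu$ on $T$, define
$$\Sigma_Q(\nu)=I+\mathbb E_{x\sim\nu}\,\mathbb E[Y_QY_Q^\top\mid x].$$
Then $I\preceq\Sigma_Q(\nu)\preceq RI$, where $R=Cd^2$.

**Lemma 3.** *For every matrix $M$, some $Q\in\mathcal Q$ satisfies $\operatorname{tr}(M\Sigma_Q(\nu)M^\top)\le Cw(MK)^2$ for all $\nu$.*

**Proof.** By scaling, assume $\|M\|_{\rm op}=1$. Choose $Q$ with $\|M-Q\|_{\rm op}\le1/d$. Then $w(QK)\le w(MK)+1$, and Lemma 2 gives
$$\mathbb E|MY_Q|^2\le2\,\mathbb E|QY_Q|^2+2d^{-2}\,\mathbb E|Y_Q|^2\le C\big(w(MK)^2+1\big).$$
By (2), both $1$ and $\|M\|_{S_2}^2$ are at most $3w(MK)^2$. **End proof.**

## 4. Weighted Quantization

The next lemma passes from quadratic losses to an arbitrary norm with no loss in the constant. Its first-order argument is modeled on the equivalence theorem for optimal designs of Kiefer and Wolfowitz (Canadian Journal of Mathematics, 1960).

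**Lemma 4.** *Let $(\Sigma_Q)$ be a finite family of positive definite matrices. Suppose that*
$$\min_Q\operatorname{tr}(M\Sigma_QM^\top)\le a^2w(MK)^2\quad\text{for every }M.$$
*Then there is a probability vector $\lambda$ such that $H=(\sum_Q\lambda_Q\Sigma_Q^{-1})^{-1}$ satisfies $\ell(H)\le aW$.*

**Proof.** Choose $\lambda$ to minimize $\ell(H)$, and call the minimum $\ell_*$. The statement does not use the normalization of $K$ and is invariant under linear changes of coordinates. We may therefore assume $H=I$.

The norm has a gradient $\psi(z)\in L$ at almost every $z$. Put
$$B=\mathbb E[\psi(G)G^\top]\in\mathcal A(L).$$
This is the Hessian at zero of the smooth convex function $z\mapsto\mathbb E\|z+G\|$, so it is symmetric and positive semidefinite. Its trace is $\mathbb E\langle\psi(G),G\rangle=\ell_*$.

Move a fraction $s$ of the weight onto $Q$. This changes $H^{1/2}$ to $I-\frac s2(\Sigma_Q^{-1}-I)+O(s^2)$. By dominated convergence, the right derivative of $\ell(H)$ at $s=0$ is $-\frac12\operatorname{tr}((\Sigma_Q^{-1}-I)B)$. Minimality therefore gives
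$$\operatorname{tr}(\Sigma_Q^{-1}B)\le\ell_*\quad\text{for every }Q.$$

Given $M$, choose $Q$ as in the hypothesis. By Cauchy–Schwarz,
$$\operatorname{tr}(MB^{1/2})\le\|M\Sigma_Q^{1/2}\|_{S_2}\,\|\Sigma_Q^{-1/2}B^{1/2}\|_{S_2}\le a\sqrt{\ell_*}\;w(MK).$$
Since this holds for all $M$, Lemma 1(a) shows that $A=B^{1/2}/(a\sqrt{\ell_*})$ belongs to $\mathcal A(K)$. Consequently,
$$W\ge\|B^\top A\|_{S_{2/3}}=\frac{\|B^{3/2}\|_{S_{2/3}}}{a\sqrt{\ell_*}}=\frac{(\operatorname{tr}B)^{3/2}}{a\sqrt{\ell_*}}=\frac{\ell_*}a.$$
**End proof.**

Write $H(\lambda,\nu)=(\sum_Q\lambda_Q\Sigma_Q(\nu)^{-1})^{-1}$. Lemmas 3 and 4 give
$$\min_\lambda\ell(H(\lambda,\nu))\le CW\quad\text{for every distribution }\nu\text{ on }T.\tag{3}$$

## 5. Communication MSE Trade-off

Clients are sampled uniformly with replacement, using public randomness. Each sampled client rounds its input afresh. The rounded points are therefore independent draws from a distribution $\mu$ on $T$ with mean $\bar X$.

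**Round 1.** Sample $m_1=\lceil8R\log(dR|\mathcal Q|)\rceil\le Cd^5$ clients, who send their rounded points. Let $\hat\mu$ be the empirical distribution of these points. Choose $\lambda$ by applying (3) to $\hat\mu$, and set $H=H(\lambda,\hat\mu)$.

**Round 2.** Sample $m=\lfloor c/6\rfloor$ clients. The $j$th uses a publicly drawn $Q_j\sim\lambda$ and sends its rounded point with the code of Lemma 2 for $Q_j$. From the decoded values $Y_j$, the server computes
$$Z_j=H\,\Sigma_{Q_j}(\hat\mu)^{-1}Y_j,\qquad\hat X=\frac1m\sum_{j=1}^mZ_j.$$

**Theorem 3.** *For every $n$ and every $c\ge Cd^6$, this protocol is unbiased, costs at most $c$, and has MSE at most $CW^2/c$.*

**Proof.** The cost is at most $3dm_1+3m\le c$.

Let $\kappa$ be the least number such that $\Sigma_Q(\mu)\preceq\kappa\Sigma_Q(\hat\mu)$ for every $Q$. We always have $\kappa\le R$. Apply (F5) to the matrices $\Sigma_Q(\mu)^{-1/2}\Sigma_Q(\delta_x)\Sigma_Q(\mu)^{-1/2}$ for the first-round points $x$. A union bound gives
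$$\Pr(\kappa>2)\le|\mathcal Q|\,d\,e^{-m_1/(8R)}\le1/R.$$
Hence $\mathbb E\kappa\le3$.

Now condition on the first round. The $Z_j$ are independent, and
$$\mathbb EZ_j=H\sum_Q\lambda_Q\Sigma_Q(\hat\mu)^{-1}\bar X=\bar X,$$
$$\mathbb EZ_jZ_j^\top\preceq\sum_Q\lambda_QH\,\Sigma_Q(\hat\mu)^{-1}\Sigma_Q(\mu)\Sigma_Q(\hat\mu)^{-1}H\preceq\kappa H.$$
Since $H\preceq RI$ and $\Sigma_Q(\hat\mu)\succeq I$, we also have $|H^{-1/2}Z_j|^2\le R|Y_j|^2\le Cd^5$.

Put $S=\sum_jH^{-1/2}Z_jZ_j^\top H^{-1/2}$. By (F5), $\mathbb E\|S\|_{\rm op}\le2m\kappa+Cd^5\log d$. Given the $Z_j$, the Gaussian vector $\sum_jg_jZ_j$ has covariance at most $\|S\|_{\rm op}H$. Thus (F4) and (F1) give
$$\mathbb E\big[\|\hat X-\bar X\|^2\mid\text{round 1}\big]\le\frac{6\pi\,\ell(H)^2}{m^2}\big(2m\kappa+Cd^5\log d\big).\tag{4}$$
Substitute $\ell(H)\le CW$ and average over the first round. **End proof.**

**Proof of Theorem 2(a).** The clients use the first round only through $\lambda$. It suffices to find one $\lambda$ with $\ell(H(\lambda,\nu))\le C\beta W$ for all $\nu$. Both rounds can then be sent simultaneously, and (4) still applies.

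Invertible matrices are dense in $\mathcal A(L)$, so Lemma 1(b) gives
$$\ell(P^{-1})=\sup_{B\in\mathcal A(L)\text{ invertible}}\operatorname{tr}\big[(B^{-1}PB^{-\top})^{-1/2}\big].$$
The right side is convex in $P\succ0$. Hence $\ell(H(\lambda,\nu))$ is convex and continuous in $\lambda$. By the minimax theorem, it suffices to bound $\min_\lambda\sum_j\alpha_j\ell(H(\lambda,\nu_j))$ for each finite mixture $(\alpha_j,\nu_j)$.

The cotype inequality, applied to independent Gaussian vectors, and (F1) give the first step in
$$\sum_j\alpha_j\ell(H(\lambda,\nu_j))\le\sqrt3\,\beta\,\ell\Big(\sum_j\alpha_jH(\lambda,\nu_j)\Big)\le\sqrt3\,\beta\,\ell\Big(H\Big(\lambda,\sum_j\alpha_j\nu_j\Big)\Big).$$
The second step uses joint concavity of the matrix harmonic mean (Anderson and Duffin, *Series and parallel addition of matrices*, 1969) and the fact that $\Sigma_Q(\nu)$ is affine in $\nu$. Now apply (3). **End proof.**

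## 6. Lower Bounds

We first compare the empirical mean with a population mean.

**Lemma 5.** *Independent, identically distributed $X_i\in K$ satisfy $\mathbb E\|\bar X-\mathbb EX_1\|^2\le20\sigma^2/n$. Moreover $\sigma\le CW$.*

**Proof.** Let $\hat\nu$ be the empirical distribution of the $2n$ points $X_i,X_i'$. The law of total covariance gives
$$\frac1n\sum_i(X_i-X_i')(X_i-X_i')^\top\preceq4\operatorname{Cov}\hat\nu.$$
So (F4) and (F1) bound the MSE by $6\pi\sigma^2/n$.

For the second claim, use the normalization of Section 3. Let $\nu$ be a distribution on $K$, and let $\mu$ be its rounded version. Unbiasedness gives $\Sigma_Q(\mu)\succeq I+\operatorname{Cov}\nu$ for every $Q$. Hence $H(\lambda,\mu)\succeq\operatorname{Cov}\nu$ for every $\lambda$, and (3) applies. **End proof.**

In the next two lemmas, $\theta\sim N(0,\tau^2I)$ and client $i$ holds $\xi_i=\theta+G_i$, with independent standard Gaussian $G_i$. A deterministic protocol produces a transcript $\Pi$ of finite expected length. We write the posterior density of $\theta$ as $e^{-\Phi}$.

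The first lemma is a form of the Fisher information bound of Barnes, Han and Özgür; see also Barnes and Özgür, arXiv:2102.05802.

**Lemma 6.** *We have $\mathbb E|\nabla\Phi(\theta)|^2\le d/\tau^2+2\,\mathbb E\operatorname{len}(\Pi)$. Every smooth vector field $f$ with bounded derivative satisfies*
$$\mathbb E[\langle f(\theta),\nabla\Phi(\theta)\rangle\mid\Pi]=\mathbb E[\operatorname{div}f(\theta)\mid\Pi].\tag{5}$$

**Proof.** The inputs that produce a given transcript form a product set $\Omega_1\times\dots\times\Omega_n$. Ignore transcripts of probability zero. Differentiating the likelihood gives
$$\nabla\Phi(\theta)=\theta/\tau^2-\sum_i\mathbb E[G_i\mid\theta,\Pi].\tag{6}$$
The $G_i$ are independent of $\theta$, and they are conditionally independent given $(\theta,\Pi)$. All terms in (6) are therefore orthogonal in $L^2$.

Applying (F2) in $\mathbb R^{nd}$ gives
$$\sum_i|\mathbb E[G_i\mid\theta,\Pi]|^2\le2\log\frac1{\Pr(\Pi\mid\theta)}.$$
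The expectation of the logarithm is a conditional entropy. It is at most $\mathbb E\operatorname{len}(\Pi)$, because transcripts are prefix-free.

Finally, the posterior density is a Gaussian density times a bounded smooth function with bounded gradient. Integration by parts gives (5). **End proof.**

To handle arbitrary norms, we also need the shape of the posterior. The next lemma shows that it is nearly Gaussian for every protocol. Its proof is in Section 8.

**Lemma 7.** *Suppose the protocol always writes at most $N\ge2d^2$ bits, and let $\tau^2=d/N$. Let $\bar\theta$ and $\Gamma$ be the posterior mean and covariance. Then*
$$\mathbb E\operatorname{tr}\Gamma^{-1}\le3N,\qquad\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(\theta\mid\Pi),\,N(\bar\theta,\Gamma)\big)\le C\sqrt{d^7/N}.$$

**Theorem 4.** *If $Cd^7\le c\le t\,nW^2/\sigma^2$, then $\mathcal E(c)\ge W^2/(Cc)$.*

**Proof.** Translate $K$ so that it contains zero. Then $\|x\|\le\pi W$ on $K$ by Lemma 1(d). Let $A=\mathbb E[XG^\top]$ and $B$ attain (1).

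Client $i$ generates $X_i\in K$ by applying the conditional law of $X$ given $G$ at the point $\xi_i$. Given $\theta$, these inputs are independent and identically distributed, with mean
$$f(\theta)=\mathbb E\big[Xe^{\langle\theta,G\rangle-|\theta|^2/2}\big].$$
The second moment of $e^{\langle\theta,G\rangle-|\theta|^2/2}-1-\langle\theta,G\rangle$ equals $e^{|\theta|^2}-1-|\theta|^2$. Therefore
$$\|f(\theta)-f(0)-A\theta\|\le\pi W|\theta|^2\quad\text{when }|\theta|\le1.\tag{7}$$

Take any protocol of cost at most $c$, and set $N=\lceil100c\rceil$ and $\tau^2=d/N$. Stop the protocol after $N$ bits, returning zero if it has not finished. This changes its output with probability at most $1/100$. Fix all randomness other than $\theta$ and the $G_i$, including that used to generate the $X_i$. Lemma 7 now applies.

With probability at least $1/2$, we have $\operatorname{tr}\Gamma^{-1}\le6N$. On that event, Lemma 1(b) and (F3) give
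$$\mathbb E_G\|A\Gamma^{1/2}G\|\ge\|B^\top A\Gamma^{1/2}\|_{S_1}\ge\frac{\|B^\top A\|_{S_{2/3}}}{\|\Gamma^{-1/2}\|_{S_2}}\ge\frac W{\sqrt{6N}}.$$
By (F1) and the Paley–Zygmund inequality, if $\theta'\sim N(\bar\theta,\Gamma)$, then every fixed $z$ satisfies
$$\Pr\Big(\|z-A\theta'\|\ge\frac W{5\sqrt N}\Big)\ge\frac1{12}.$$

For $c\ge Cd^7$, the expected total variation distance in Lemma 7 is at most $1/100$. Take $z=\hat X-f(0)$, average over the fixed randomness, and undo the truncation. This yields
$$\Pr\Big(\|\hat X-f(0)-A\theta\|\ge\frac W{5\sqrt N}\Big)\ge\frac1{24}-\frac2{100}.$$

Except with probability $1/100$, we have $|\theta|^2\le100d^2/N$, and then the bound in (7) is at most $W/(10\sqrt N)$. Since $1/24-3/100>1/100$,
$$\mathbb E\|\hat X-f(\theta)\|^2\ge10^{-4}\,W^2/N.$$
Lemma 5 and the triangle inequality now give
$$\big(\mathbb E\|\hat X-\bar X\|^2\big)^{1/2}\ge\frac W{100\sqrt N}-\frac{\sqrt{20}\,\sigma}{\sqrt n}.$$
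For small $t$, the second term is at most half the first. The worst-case MSE is at least this average MSE. **End proof.**

Theorems 3 and 4 and Lemma 5 prove Theorem 1.

## 7. Applications

### 7.1 Euclidean Error

**Proof of Theorem 2(b).** After the normalization of Section 3, the error norm has the form $|Mz|$. Sample $\lfloor c/3\rfloor$ clients, apply Lemma 2 with this $M$ to their rounded inputs, and average. In terms of the original set, this independent protocol has MSE at most $Cw(K)^2/c$.

For the lower bound, work in the original coordinates and take $\tau=1$. Let $X_i=\phi(\xi_i)$, where $\phi(\xi)$ is a measurable maximizer of $\langle x,\xi\rangle$ over $K$. Put $f(\theta)=\mathbb E_G\,\phi(\theta+G)$. The symmetry between $\theta$ and $G$ gives
$$\mathbb E\operatorname{div}f(\theta)=\mathbb E\langle\phi(\theta+G),G\rangle=w(K)/\sqrt2.$$
Fix the protocol's randomness, apply (5) to $f-\hat X$, and average. Cauchy–Schwarz and Lemma 6 give
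$$\mathbb E|f(\theta)-\hat X|^2\ge\frac{w(K)^2}{2d+4c}\ge\frac{w(K)^2}{5c}.$$
Lemma 5 transfers this bound to $\bar X$ as before. **End proof.**

Comparing with Theorem 1 for large $c$ and $n$ shows that $W(K,\mathbb B_2)=\Theta(w(K))$. By duality, inputs in the Euclidean ball under an arbitrary error norm have $W=\Theta(\mathbb E\|G\|)$.

### 7.2 Inputs in $\ell_p$ and Error in $\ell_q$

Primes on exponents denote Hölder conjugates.

**Corollary 2.** *Let $1\le p,q\le\infty$, $K=\mathbb B_p$, $L=\mathbb B_{q'}$ and $\alpha=1+2/q-2/p$. If $\alpha\ge0$, then, with universal constants,*
$$W^2=\Theta\big(d^{\alpha}\min(p',\log ed)\min(q,\log ed)\big).$$
*If $\alpha<0$, then $W=\Theta(1)$, with constants depending only on $p$ and $q$. In the range of Theorem 1, these formulas give the order of $c\,\mathcal E(c)$.*

**Proof.** Suppose $\alpha\ge0$. Let $a_j$ and $b_j$ be the Euclidean lengths of the $j$th rows of $A$ and $B$. Write $B^\top A$ as a sum of $d$ rank-one matrices. Then (F3) and Hölder's inequality give
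$$\|B^\top A\|_{S_{2/3}}\le\Big(\sum_j(a_jb_j)^{2/3}\Big)^{3/2}\le d^{\alpha/2}\|a\|_p\|b\|_{q'}.$$
Choose $r$ with $r'=\min(p',\log ed)$. If $A=\mathbb E[XG^\top]$, Hölder's inequality gives $a_j\le\sqrt{r'}\,\|X(j)\|_{L^r}$. Since $r\ge p$, it follows that $\|a\|_r\le\sqrt{r'}$, and so $\|a\|_p\le e\sqrt{r'}$. The same argument applies to $b$.

For the lower bound, take a matrix of largest trace in $\mathcal A(\mathbb B_p)$ and average its conjugates by signed permutations. This shows that $w(\mathbb B_p)I/d\in\mathcal A(\mathbb B_p)$. Hence $W\ge w(\mathbb B_p)w(\mathbb B_{q'})/\sqrt d$. Now use the standard estimate $w(\mathbb B_p)=\Theta(d^{1/p'}\sqrt{\min(p',\log ed)})$.

If $\alpha<0$, increase both $p$ and $q'$ strictly until $\alpha=0$. Both then exceed one, so monotonicity gives an upper bound independent of $d$. Lemma 1(d) gives the lower bound. **End proof.**

For example, the dual problems $p=q=1$ and $p=q=\infty$ both have $W^2=\Theta(d\log ed)$.

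### 7.3 The Value of Interaction

Say that $(K,L)$ *contains a tree of depth $h$* if there are points $x_u\in K$ for $u\in\{0,1\}^h$, and $y_v\in L$ for binary strings $v$ of length less than $h$, such that
$$|\langle x_u,y_v\rangle-b|\le1/4\quad\text{whenever }u\text{ begins with }vb,\quad b\in\{0,1\}.$$
This is a Littlestone tree with a margin. The next proof adapts the augmented-index argument for such trees; see Feldman and Xiao (COLT 2014).

**Lemma 8.** *If $(K,L)$ contains a tree of depth $h$ and $h\le c\le n/C$, then $\mathcal E_{\rm ind}(c)\ge h/(Cc)$.*

**Proof.** Choose $k$ uniformly from $\{1,\dots,h\}$ and $v$ uniformly from $\{0,1\}^{k-1}$. Draw a scalar $\theta$ from a fixed smooth density on $[1/4,3/4]$ that vanishes at the endpoints and has finite Fisher information $J_0$. Give each client an independent $x_U$, where $U$ has prefix $v$, next bit Bernoulli$(\theta)$, and uniform remaining bits.

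Condition on $v$ and the public randomness. Let $p_b$ be the law of client $i$'s message $\mathsf M_i$ when the next bit is $b$. Its Fisher information about $\theta$ is
$$\sum_z\frac{(p_1(z)-p_0(z))^2}{\theta p_1(z)+(1-\theta)p_0(z)}\le4\sum_z\frac{(p_1(z)-p_0(z))^2}{p_1(z)+p_0(z)}\le16\,I(U_k;\mathsf M_i\mid U_{<k}=v).$$
The last step is Pinsker's inequality, and the mutual information is computed for a *uniform* leaf $U$.

The messages are independent given $\theta$, so their Fisher informations add. Average over $k$, $v$ and the public randomness. By the chain rule, the total is at most $16/h$ times the sum of the message entropies, given the public randomness, under uniform leaves. It is therefore at most $16c/h$.

The van Trees inequality bounds the Bayes MSE below by the reciprocal of the expected Fisher information plus $J_0$. Together with Jensen's inequality, it shows that every estimator $\hat\theta$, even one given $v$, satisfies
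$$\mathbb E(\hat\theta-\theta)^2\ge(16c/h+J_0)^{-1}.$$

Given $v$ and $\theta$, the variable $\langle X_1,y_v\rangle$ has variance at most one. Its mean is a known affine function of $\theta$ with slope at least $1/2$. Inverting this function at $\langle\hat X,y_v\rangle$ gives an estimator with MSE at most $8\,\mathbb E\|\hat X-\bar X\|^2+8/n$. The claim follows. **End proof.**

**Lemma 9.** *Let $(U,G)$ be independent of $(V,\varepsilon,G')$. Here $G,G'$ are standard Gaussian vectors, $\varepsilon\in\{\pm1\}$, and $U,V$ take at most $N_1,N_2$ values. Put $D_F=\mathbb E[\varepsilon F(U,V)G'G^\top]$.*

*(a) If $U,V$ are integers and $F(u,v)=\mathbf 1\{u\le v\}$, then $\|D_F\|_{S_{2/3}}\le C$.*

*(b) If $|F|\le\eta$, then $\|D_F\|_{S_{2/3}}\le2\eta\sqrt{\log N_1\log(2N_2)}$.*

**Proof.** (a) Subtract an independent uniform $(0,1/2)$ variable from $U$, and add another to $V$. Apply to both results the distribution function of the equal mixture of their laws. We obtain independent $\tilde U,\tilde V\in[0,1]$, with densities at most $2$, such that $F(U,V)=\mathbf 1\{\tilde U<\tilde V\}$ almost surely.

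Up to a null set, the region $\{\tilde u<\tilde v\}$ is a disjoint union of squares $I\times I'$ formed by sibling dyadic intervals. There are $2^{k-1}$ squares of side $2^{-k}$. Each contributes the rank-one matrix
$$\mathbb E[\varepsilon\mathbf 1\{\tilde V\in I'\}G']\ \mathbb E[\mathbf 1\{\tilde U\in I\}G]^\top.$$
Hölder's inequality with exponents $8/7$ and $8$ bounds the length of each factor by $C2^{-7k/8}$. By (F3), $\|D_F\|_{S_{2/3}}^{2/3}\le C\sum_k2^k2^{-7k/6}\le C$.

(b) Put $g=\mathbb E[G\mid U]$ and $J=\mathbb E[gg^\top]$. By (F2), $\operatorname{tr}J\le2\log N_1$. Write $g=J^{1/2}\tilde g$ with $\mathbb E[\tilde g\tilde g^\top]\preceq I$. The vectors $a_v=\mathbb E[F(U,v)\tilde g]$ have length at most $\eta$, and
$$D_F=\mathbb E[\varepsilon G'a_V^\top]\,J^{1/2}.$$
The $S_1$ norm of the first factor is the maximum of $\mathbb E[\varepsilon\langle Oa_V,G'\rangle]$ over orthogonal $O$. The Gaussian maximal inequality bounds this by $\eta\sqrt{2\log(2N_2)}$. Apply (F3). **End proof.**

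**Proof of Theorem 2(c) and (d).** Suppose $K=\{x_u\}$ and $L=\operatorname{conv}\{\pm z_v\}$. Lemma 1(a) gives $\mathcal A(L)=\mathcal A(\{\pm z_v\})$. So every product $B^\top A$ in (1) has the form $D_F$, with $F(u,v)=\langle x_u,z_v\rangle$.

In (c), $F$ is the threshold function, so $W\le C$ by Lemma 9(a). Binary search supplies a tree of depth $h=\lfloor\log_2d\rfloor$.

For (d), assign a unit vector $f_v$ to each nonempty binary string $v$ of length at most $h$. We require distinct vectors to have inner product at most $1/(4h)$ in absolute value. Normalized random sign vectors in dimension $Ch^3$ achieve this, by Hoeffding's inequality and a union bound. Set
$$z_v=e_{\operatorname{len}(v)}\otimes f_v,\qquad x_u=\sum_{v\text{ a nonempty prefix of }u}z_v\quad(u\in\{0,1\}^h).$$
Work in the span of the $z_v$, whose dimension satisfies $h\le d\le Ch^4$. Then
$$\langle x_u,z_v\rangle=\mathbf 1\{v\text{ is a prefix of }u\}+\rho(u,v),\qquad|\rho|\le\frac1{4h}.$$
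Taking $y_v=z_{v1}$ gives a tree of depth $h$.

Reading $u$ as an integer, the prefix indicator is a difference of two threshold functions. Apply Lemma 9(a) to these two terms, and Lemma 9(b) to $\rho$ with $N_1=2^h$ and $N_2=2^{h+1}$. By (F3), $W\le C$.

In both examples, Lemma 1(d) gives $W=\Omega(1)$, so Theorem 1 gives $\mathcal E(c)=\Theta(1/c)$. Lemma 8 gives $\mathcal E_{\rm ind}(c)=\Omega(h/c)$. Finally, let $\lfloor c/(h+1)\rfloor$ sampled clients send their inputs exactly. By Lemma 5, this has MSE $O(h/c)$. **End proof.**

The set in (d) has $2^h$ points at mutual distance at least $3/4$, while $W=O(1)$. Thus $W^2$ can be smaller than the metric entropy of $K$ at a constant scale by a power of $d$.

## 8. Proof of Lemma 7

At most $N$ clients speak. Relabel them in order of first appearance, which the board determines. This preserves the probability of each transcript given $\theta$, so we may assume that there are exactly $N$ clients.

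By (5),
$$\mathbb E[\nabla\Phi\mid\Pi]=0,\qquad\mathbb E[\nabla\Phi\,(\theta-\bar\theta)^\top\mid\Pi]=I.$$
Hence $\Gamma^{-1}(\theta-\bar\theta)$ is the orthogonal projection of $\nabla\Phi$ onto affine functions of $\theta$, in $L^2$ of the posterior. Its squared norm is $\operatorname{tr}\Gamma^{-1}$. Lemma 6 therefore gives $\mathbb E\operatorname{tr}\Gamma^{-1}\le3N$.

We next bound the residual
$$\delta^2=\mathbb E\big[|\nabla\Phi-\Gamma^{-1}(\theta-\bar\theta)|^2\mid\Pi\big].$$
Let $\Omega_1\times\dots\times\Omega_N$ be the product set of the transcript, and let $g_i(\theta)$ be the mean of $N(\theta,I)$ conditioned on $\Omega_i$. Define
$$r_i=g_i(\theta)-g_i(0)-Dg_i(0)\theta=\int_0^1(1-s)\,u_i(s)\,ds,\qquad u_i(s)=\frac{d^2}{ds^2}g_i(s\theta).$$
By (6), $\nabla\Phi+\sum_ir_i$ is affine in $\theta$ for each transcript. Since the projection is the best affine approximation,
$$\mathbb E\delta^2\le\mathbb E\Big|\sum_ir_i\Big|^2\le N\sum_i\int_0^1\mathbb E|u_i(s)|^2\,ds.\tag{8}$$

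Fix $i$, $s$ and $\theta$, and let $P$ be the law of the inputs given $\theta$. Let $\tilde P$ be the product law obtained by changing only client $i$'s mean to $s\theta$.

Under $\tilde P$, the conditional law of $\xi_i$ given $\Pi$ is $N(s\theta,I)$ restricted to $\Omega_i$. These restricted laws form an exponential family, so the second derivative of the mean is a third central moment:
$$u_i(s)=\tilde{\mathbb E}\big[\zeta\langle\zeta,\theta\rangle^2\mid\Pi\big],\qquad\zeta=\xi_i-\tilde{\mathbb E}[\xi_i\mid\Pi].$$
Under $\tilde P$, the vector $\zeta$ is a standard Gaussian minus its conditional expectation. The $L^{12}(\tilde P)$ norms of $|\zeta|$ and $\langle\zeta,\theta\rangle$ are therefore at most $C\sqrt d$ and $C|\theta|$. Jensen's and Hölder's inequalities give
$$\big(\tilde{\mathbb E}|u_i(s)|^4\big)^{1/4}\le C\sqrt d\,|\theta|^2.$$

Also $\tilde{\mathbb E}(dP/d\tilde P)^2=e^{(1-s)^2|\theta|^2}$. By Cauchy–Schwarz,
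$$\mathbb E\big[|u_i(s)|^2\mid\theta\big]\le Cd\,|\theta|^4e^{|\theta|^2/2}.$$
Since $d\tau^2\le1/2$,
$$\mathbb E\big[|\theta|^4e^{|\theta|^2/2}\big]=d(d+2)\tau^4(1-\tau^2)^{-d/2-2}\le Cd^2\tau^4.$$
Substituting in (8) gives $\mathbb E\delta^2\le CN^2d^3\tau^4=Cd^5$.

The quantity $\delta^2$ is the Fisher information of the posterior relative to $N(\bar\theta,\Gamma)$. By the Gaussian logarithmic Sobolev inequality, the corresponding relative entropy is at most $\frac12\|\Gamma\|_{\rm op}\delta^2$. Moreover,
$$\mathbb E\|\Gamma\|_{\rm op}\le\mathbb E\operatorname{tr}\Gamma\le\mathbb E|\theta|^2=d^2/N.$$
Pinsker's inequality and Cauchy–Schwarz now give
$$\mathbb E\,d_{\rm TV}\le\tfrac12\big(\mathbb E\|\Gamma\|_{\rm op}\big)^{1/2}\big(\mathbb E\delta^2\big)^{1/2}\le C\sqrt{d^7/N}.$$
**End proof.**
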